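# Approximation Schemes for Covering Paths and School Bus Routes on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering path problem asks for bus stops within walking distance of every student, and for a route through them, so that route length and stop cost are both small. Zeng, Chopra and Smilowitz approximated it for one bus of unlimited capacity on a large rectangular grid. We give quasi-polynomial approximation schemes on every planar road network, and more generally on networks that exclude a fixed minor. Without capacities, we approximate the whole Pareto frontier within a factor $1+\varepsilon$ and meet every walking limit exactly. With capacities and any number of buses, we approximate fleet size, route length and stop cost together. Here capacities are met exactly and walking limits are exceeded by a factor of at most $1+\varepsilon$. Finally, we show that this running time is impossible when capacities and walking limits are both exact, even for two buses on a planar network, unless NP has quasi-polynomial algorithms.

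**Keywords:** covering path problem; school bus routing; location routing problem; approximation scheme; planar graphs

## 1. Introduction

A district that plans its school transportation must decide where buses stop, which stop each student walks to, and how buses travel between stops. The decisions interact. A small set of stops may be slow to visit, and a short route may need many stops.

Zeng, Chopra and Smilowitz [26] quantified this trade-off for a single uncapacitated bus on a rectangular unit grid, with demand everywhere and one walking limit. They named general grids and capacitated fleets as the next steps. Their lower bound counts covered area, so it says little when streets or demand are irregular. This paper shows that the joint problem can be approximated to any accuracy without a grid.

**Definition 1 (Road network).** A road network is a connected graph $G$ on a vertex set $V$, with integer edge lengths in $[1,W]$, shortest path distance $d$, and stop costs $t_v\in\mathbb Z_{\ge0}\cup\{\infty\}$. A *student* is a pair $(v,k)$ of a home vertex and a walking limit. A *route* is a walk in which some vertex visits are marked as *stops*. Its stop cost is the sum of $t_v$ over these visits.

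Let $n$ bound the numbers of vertices, students and buses. We assume that $G$ has no $K_r$ minor for a fixed $r$. This includes planar networks, and also networks with a bounded number of overpasses. We study two problems, each with positive budgets.

**CPPN (Covering Path Problem on a Network).** For each bus $j=1,\dots,b$, find a route between given terminals with length at most $L_j$ and stop cost at most $T_j$. Every student $(v,k)$ must be within distance $k$ of some stop.

**SBRP (School Bus Routing Problem with stop selection).** Find at most $f$ routes from a garage to a school, with total length at most $L$ and total stop cost at most $T$. Assign every student $(v,k)$ to a stop within distance $k$, so that no route receives more than $Q$ students. Several routes may stop at one vertex, and each pays for its stop.

We prove three results.

- The CPPN can be solved in time $\exp((b\log n/\varepsilon)^{O(1)})$, with exact walking limits and with budgets exceeded by a factor of at most $1+\varepsilon$ (Theorem 1).
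- The SBRP can be solved in time $\exp((\log(nW)/\varepsilon)^{O(1)})$ for all $f$ and $Q$. Capacities are exact, while budgets and walking limits are exceeded by a factor of at most $1+\varepsilon$ (Theorem 2).
- The slack in the walking limits cannot be removed from the second result, unless NP has quasi-polynomial algorithms (Theorem 3).

Running times omit a factor polynomial in the input size.

Both algorithms cut the network recursively. A stop near a cut may serve students on both sides, so it must be copied. Earlier methods for covering problems keep the *stop cost* of the copies small. Here each copy must also be visited by a bus, and a few cheap stops can be expensive to visit. Our main tool, Proposition 4, bounds this travel cost.

Section 2 discusses earlier work, and Section 3 builds the recursion. Sections 4 and 5 apply it to the CPPN and the SBRP. Section 6 concludes.

## 2. Literature Review

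### 2.1 Covering paths and school bus routing

Covering routes [8] and school bus routing with stop selection [21, 25] are mostly treated by integer programming and heuristics. The known guarantees for length and stops together rely on special geometry. Fekete, Mitchell and Schmidt [12] give constant factors for scanning polyominoes. Zeng, Smilowitz and Chopra [27] extend [26] to grid regions whose area is much larger than the walking limit times the perimeter. They obtain the ratio $2+\varepsilon$, and $1+\varepsilon$ for orthogonally convex regions. Fan [11] proves a limit law for random demand.

### 2.2 Optimization on planar and minor-free graphs

For stop selection without routing, Pilipczuk, van Leeuwen and Wiese [22] give a quasi-polynomial scheme on planar graphs with exact radius. They combine the sampling method of [2] with the Voronoi separators of Marx and Pilipczuk [20]. This is the closest earlier work. We take from it the plan of cutting along the Voronoi diagram of a sample and paying twice for conflicting stops. See [4] for recent work with exact radius, and [13, 14] for schemes that enlarge the radius. The schemes in [6] handle connected solutions when coverage means adjacency or incidence.

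For capacitated routing without stop selection, quasi-polynomial schemes are known in the plane [9], for bounded treewidth [17], and for minor-free graphs [7]. The embeddings behind the last result, and their recent improvement [18], preserve distances in expectation. They do not protect the walk of every student. Our rounding of loads in Section 5.2 follows Jayaprakash and Salavatipour [17].

To our knowledge, no approximation scheme for the CPPN or the SBRP on planar networks has been published, even for one bus.

## 3. Characterizing the Subproblems

Fix $\varepsilon\in(0,1]$ and put
$$\lambda=\log_2(nW),\qquad \Delta=\lfloor\log_{8/7}n\rfloor+1,\qquad \eta=\frac{\varepsilon}{300\Delta}.$$
We assume $n\ge 4$ and that there is at least one student. In the SBRP we set $b=1$. The bounds $K=(b\lambda/\varepsilon)^{O(1)}$ and $M=n^{O(1)}$ are chosen large enough for the constructions below. Constants may depend on $r$.

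### 3.1 Cutting the network

In a rooted forest, the *root path* of a vertex joins it to its root. The following variant of the separators in [1, 20] is proved in the Appendix.

**Lemma 1.** *There is a constant $\kappa$ such that, for every $S\subseteq V$, some set $A$ of at most $\kappa$ vertices has the following property. Let $F\subseteq G-A$ be a rooted forest with $h$ trees that spans a union of components of $G-A$. Then there are at most $\kappa\sqrt h$ root paths, with union $Z$, such that each component of $G[V(F)]-Z$ contains at most $|S|/2$ vertices of $S$.*

Write $d'$ for distance in $G'=G-A$. A *ball* is a set $\{u:d'(z,u)<\rho\}$. There are at most $n^2$ nonempty balls, and every component of $G'$ is one.

**Lemma 2.** *Let the vertices of $G'$ have nonnegative weights of total at most $w$, and let $0<\delta<1$. Some set of $O(\delta^{-1}\log n)$ vertices of positive weight meets every ball of weight more than $\delta w$.*

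*Proof of Lemma 2.* In any nonempty family of such balls, averaging gives a vertex of positive weight that lies in more than a $\delta$ fraction of them. Choose it, discard the balls it meets, and repeat. ∎

Let $S\neq\emptyset$ be the set of stop locations in a partial solution, and take $A$ from Lemma 1. Sections 4 and 5 will choose $\delta\le\eta$ and a set $N\subseteq V\setminus A$ of size $h$ such that
$$\text{every ball missing }N\text{ has at most }\delta|S|\text{ vertices of }S,\qquad 20\kappa\sqrt h\,\delta\le\eta. \tag{1}$$
Let $F$ be the shortest path forest of $G'$ rooted at $N$, with ties broken by a fixed rule, and put $p(x)=d'(x,N)$. Take $Z$ from Lemma 1. For each vertex $z$ whose root path was chosen, form the ball with center $z$ and radius $p(z)$. These balls miss $N$. Let $U$ be their union.

Order the components of $G-A-Z$ by a fixed rule. A partition $V=V_1\cup V_2$ is *admissible* if $V_1$ is a union of consecutive components, for some choice of $A$, $N$ and root paths, each numbering at most $K$. There are $n^{O(K)}$ admissible partitions, and they can be listed without knowing $S$. We call $V_1$ and $V_2$ the *sides*.

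**Proposition 1.** *There are an admissible partition and a set $\Pi$ of $O(\sqrt h\,\lambda/\eta)$ vertices, called portals, such that:*

*(a) every walk between the sides meets $A\cup Z$;*

*(b) each set $V_i\setminus(A\cup Z)$ contains at most $3|S|/4$ vertices of $S$;*

*(c) if $x\in Z$ and $d'(x,q)<p(x)$, then $q\in U$;*

*(d) every $x\in Z$ is within distance $\eta p(x)$ of a portal.*

*Proof of Proposition 1.* Each component of $G-A-Z$ holds at most half of $S$. This follows from Lemma 1 inside $V(F)$ and from (1) outside it. If some component holds at least a quarter of $S$, let it be $V_1$. Otherwise take the shortest initial run of components that holds at least a quarter, or all components if there is no such run. This gives (a) and (b).

If $x$ lies on the root path of $z$, then $d'(z,x)+p(x)=p(z)$, which gives (c). For (d), take from each chosen path its root and, for each integer $i\ge0$, its vertex nearest the root with $p\ge(1+\eta)^i$, if there is one. ∎

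### 3.2 Segments and certificates

A *segment* is a route with a *label* in $\{1,\dots,b\}$ and an *allowance* in $\{0,\dots,n\}\cup\{\infty\}$. Its *entry* consists of its unordered ends, its label and its allowance. The *signature* of a multiset of segments is the multiset of their entries.

An *atom* is a segment of one of two kinds. It is either a shortest path with no stops and allowance $0$, or a single stop with finite positive allowance. The entry of an atom determines its length and stop cost. A multiset is *short* if it has at most $M$ elements, of which at most $K$ are distinct.

An *exit* $(x,k')$ is a promise to carry one student who reaches $x$ and can still walk a distance $k'$. A multiset of segments *serves* students $D$ with exits $E$ if each $(v,k)\in D$ can be given either

- a stop $q$ with $d(v,q)\le k$, or
- an exit $(x,k')\in E$ with $d(v,x)+k'\le k$,

so that no exit is used twice and no segment receives more students than its allowance. A *subproblem* $(\Sigma,D,E)$ asks for such segments with signature $\Sigma$.

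Let $\Gamma$ consist of $0$ and the powers of $1+\eta$ in $[1,4nW]$.

**Definition 2 (Split).** A split of $(\Sigma,D,E)$ consists of the following data.

1. Short signatures $\Sigma_0,\Sigma_1,\Sigma_2$, where $\Sigma_0$ describes atoms. Their entries must be partitionable into chains, one for each entry of $\Sigma$. Each chain joins the ends of that entry, has its label throughout, and has total allowance at most that of the entry.
2. An admissible partition. Let $D_i$ be the students of $D$ who live in $V_i$.
3. Short multisets $J_1,J_2$ of pairs in $V\times\Gamma$.
4. A division of $E\cup E_0$ into $E_1$ and $E_2$. Here $E_0$ has $a$ exits $(x,0)$ for each stop atom of $\Sigma_0$ at $x$ with allowance $a$.

The *children* are the subproblems $(\Sigma_i,\ D_i\cup J_i,\ E_i\cup J_{3-i})$ for $i=1,2$. A *certificate* is a tree of splits of depth at most $\Delta$. In each of its final subproblems, the signature must be empty and the students must be matchable to the exits.

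For the CPPN, the root signature has one entry of allowance $\infty$ for each bus. For the SBRP, it has at most $(1+\varepsilon)f$ entries from garage to school, each of allowance $Q$, where we may assume $Q\le n$. The root has no exits.

**Proposition 2.** *A certificate yields a solution of its root subproblem whose length and stop cost, for each label, are those of its atoms. Suppose some certificate has at most $M$ atoms and is within $1+\varepsilon/2$ times the length and stop budgets. Then one within $1+\varepsilon$ times these budgets can be found in time $\exp((b\lambda/\varepsilon)^{O(1)})$.*

*Proof of Proposition 2.* Given solutions of the two children, concatenate their segments and the atoms along the chains. A student who takes an exit in $J_i$ continues as the corresponding student of child $i$, and this may happen repeatedly. Each member of $J_1\cup J_2$ has at most one predecessor, and members of $D$ have none. So the continuations that start in $D$ are disjoint and end at a stop or at an exit in $E\cup E_0$. The triangle inequality gives the walking limits. Exits in $E_0$ are seats at stop atoms, so the allowances hold. Induction proves the first claim.

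For the second, round the length and stop cost of each atom up to a multiple of $\varepsilon/(2M)$ times the corresponding budget. For the assumed certificate this adds at most $\varepsilon/2$ times each budget. There are $(M/\varepsilon)^{O(b)}$ rounded cost vectors within $1+\varepsilon$ times the budgets.

Try all root signatures and all splits recursively, keeping one certificate for each vector. An exit multiset has $O(K\Delta)$ distinct members, so a subproblem has $\exp((b\lambda/\varepsilon)^{O(1)})$ candidate splits. Condition 1 is checked by dynamic programming, extending one chain at a time. A state records the unused parts of the four signatures, the entry being built, the current vertex and the allowance used. There are $(Mn)^{O(K)}$ states. Final subproblems are bipartite matching problems, and the depth is $O(\log n)$. ∎

### 3.3 Cutting the routes

It remains to turn a feasible solution into a cheap certificate. Consider segments with stop locations $S$, and apply Section 3.1. We will choose a set $P\supseteq N\cup A$ of *pinned* vertices and a set $X\subseteq(S\cap U)\setminus P$ of *conflict* locations, such that
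$$q\in S\setminus P\ \text{ and }\ d'(x,q)<p(x)/4\ \text{ for some }x\in Z\quad\Longrightarrow\quad q\in X. \tag{2}$$
Stops outside $P\cup X$ are *ordinary*. No ordinary stop lies in $A\cup Z$, since (2) applies with $x=q$ to any stop in $Z\setminus P$.

**Lemma 3.** *A walk of length $\ell$ from an ordinary stop $q$ to the other side passes within distance $4\eta\ell$ of $\Pi\cup A$.*

*Proof of Lemma 3.* If the walk avoids $A$, it meets $Z$ at some $x$. By (2), $p(x)\le4d'(x,q)\le4\ell$. Apply Proposition 1(d). ∎

We cut the segments in four steps.

1. Erase the conflict stops. Sections 4 and 5 supply closed walks, called *loops*, that make these stops instead. Each loop has a *base* on a segment of its label. Splice in two copies at the base, cut them out as separate pieces, and give one to each side.
2. Cut out each pinned stop as an atom.
3. Between consecutive ordinary stops of a piece that lie on opposite sides, insert a detour to $\Pi\cup A$ by Lemma 3. Cut at the far end of the detour.
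4. Each remaining piece has all its stops on one side. Give it to that side. Replace any piece without stops by a shortest path atom.

**Proposition 3.** *Each segment becomes a chain with the same ends and label. Step 3 multiplies length by at most $1+8\eta$. Each side receives at most $7|S|/8$ stop locations.*

*Proof of Proposition 3.* The first claim holds by construction. The subwalks used in Step 3 do not overlap, and each detour costs at most $8\eta$ times the length of its subwalk. A side receives its own ordinary locations and those in $X$. By Proposition 1(b) and (1), these number at most $(3/4+\kappa\sqrt h\,\delta)|S|\le 7|S|/8$. ∎

After $\Delta$ rounds no stops remain, so only atoms are left. The recursion has $n^{O(1)}$ nodes.

## 4. Analysis of the CPPN

With exact walking limits, any stop in $U$ may be needed on both sides. We therefore need a small set $N$ such that the stops in any ball missing $N$ are cheap to visit. Travel cost is not a sum of vertex weights, so Lemma 2 does not provide one. A ball can reach slightly into many clusters of stops while containing little weight from each.

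### 4.1 Meeting every ball that is expensive to visit

Call a set *$\rho$-separated* if its points have pairwise $d'$-distance at least $\rho$. By Mader's theorem [19], there is a constant $\gamma\ge1$ such that every simple minor of $G$ has at most $\gamma$ times as many edges as vertices. The next proof uses sampling in the manner of Clarkson and Shor [5]. Pyrga and Ray [23] used sparse graphs to obtain nets for ordinary weights.

**Lemma 4.** *Let $Y\subseteq V(G')$, $\rho>0$, $0<\delta<1$ and $m\ge64\gamma/\delta^2$. Suppose that every $\rho$-separated subset of $Y$ has at most $m$ points. Call a ball wide if it contains a $4\rho$-separated subset of $Y$ with at least $\delta m$ points. Then some set of $O(\delta^{-1}\log n)$ points of $Y$ meets every wide ball.*

*Proof of Lemma 4.* Put $\theta=\delta/(64\gamma)$. We show that in any nonempty family of wide balls, some point of $Y$ lies in at least a $\theta$ fraction of them. The greedy argument of Lemma 2 then applies. Suppose that some family has no such point.

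Let $Y_0$ be a maximal $\rho$-separated subset of $Y$, and take a shortest path forest rooted at $Y_0$. For $z\in Y_0$, let the *cluster* $C_z$ be the part of its tree at distance less than $\rho$ from $z$. The clusters are connected and disjoint, they cover $Y$, and there are at most $m$ of them.

For each ball $B$ in the family, fix a center, a radius, and a $4\rho$-separated set of $w=\lceil\delta m\rceil$ *witnesses* in $B\cap Y$. Fix a shortest path from the center to each witness. Distinct witnesses of $B$ lie in distinct clusters. A cluster *obstructs* $(B,y)$ if it meets the path to the witness $y$ but does not contain $y$.

Suppose that $C_z$ meets this path at $x$. If $d'(x,y)\ge\rho$, then $z$ is closer to the center than $y$ is, so $z\in B$. Otherwise $d'(z,y)<2\rho$, and for a given $z$ this holds for at most one witness of $B$. Hence, for a uniformly random ball and witness, the expected number of obstructing clusters is at most
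$$\theta m+m/w\le\theta m+1/\delta\le2\theta m.$$

Draw $s=\lceil1/(4\theta)\rceil$ balls $B_1,\dots,B_s$ independently and uniformly from the family. Select each cluster independently with probability $\pi=1/(8\theta m)$. For a witness $y$ of $B_i$, call $(i,y)$ *good* if

- the cluster of $y$ is selected,
- no cluster obstructing $(B_i,y)$ is selected, and
- $y\notin B_{i'}$ for all $i'\ne i$.

Take a random witness and condition on the first event. The second then fails with probability at most $2\theta m\pi=1/4$, and the third with probability at most $(s-1)\theta\le1/4$. So the expected number of good pairs is at least $sw\pi/2\ge4\gamma s$.

The paths of good pairs $(i,y)$ and $(i',y')$ with $i\ne i'$ are disjoint. Indeed, let $v$ and $v'$ be the two centers. A common vertex would give
$$d'(v,y')+d'(v',y)\le d'(v,y)+d'(v',y').$$
The right side is less than the sum of the two radii, so $y'\in B_i$ or $y\in B_{i'}$, which is excluded.

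End each good path just before it first enters the cluster of its witness. For each $i$, at most one path becomes empty. The others form a connected set that avoids all selected clusters. Contracting these sets and the selected clusters gives a simple minor with an edge for all but $s$ of the good pairs. Its expected number of vertices is at most $s+\pi m\le2s$. Therefore $4\gamma s-s\le2\gamma s$, a contradiction. ∎

**Proposition 4 (Travel cost of a ball).** *Consider segments of total length $\ell$. Let $R$ consist of their ends and the vertices of $A$ that they visit. There are sets $R^+$ and $N^+$ of their stop locations outside $A$, with*
$$|R^+|=O(\delta^{-2}),\qquad |N^+|=O(\delta^{-1}\log^2n),$$
*such that their stops in any ball missing $N^+$ can be connected to $R\cup R^+$ by paths of total length $O(\delta\ell\log n)$.*

*Proof of Proposition 4.* If $\ell=0$, all stops lie in $R$. Otherwise put $\rho_i=2^{-i}\delta^2\ell/(64\gamma)$ for $0\le i\le I=\lceil\log_2n\rceil$. Let $Y_i$ be the set of stop locations $q$ with $d(q,R)\ge\rho_i$. It avoids $A$.

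A $\rho_i$-separated subset of $Y_i$ has at most $m_i=\ell/\rho_i$ points. To see this, choose one visit to each point, and follow its segment to the next chosen visit or to the end. If this subwalk meets $R$, its length is at least $\rho_i$ by the definition of $Y_i$. Otherwise it stays in $G'$, and the same bound follows from separation. The subwalks do not overlap.

Let $R^+$ be a maximal $\rho_0$-separated subset of $Y_0$. Every stop is then within $\rho_0$ of $R\cup R^+$. Let $N^+$ be the union of the sets that Lemma 4 gives for $(Y_i,\rho_i,m_i)$, $0\le i\le I$.

Take a ball missing $N^+$. As in the greedy algorithm of Imase and Waxman [16], join its stop locations one at a time to the nearest point among $R\cup R^+$ and the locations already joined. Each pays at most $\rho_0$. Those that pay at least $4\rho_i$ form a $4\rho_i$-separated subset of $Y_i$, so there are fewer than $\delta\ell/\rho_i$ of them. Payments in $[4\rho_i,8\rho_i)$ thus total at most $8\delta\ell$ for each $i$. Payments below $4\rho_I$ total at most $4n\rho_I\le\delta\ell$. ∎

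It matters that $R^+$ need not be put in $N$. The set $N$ then has size nearly linear in $1/\delta$, so $\sqrt h\,\delta$ tends to zero with $\delta$.

### 4.2 Optimization problem for the CPPN

**Theorem 1.** *There is a deterministic algorithm for the CPPN with running time $\exp((b\log n/\varepsilon)^{O(1)})$. It either reports correctly that the instance is infeasible, or returns routes that meet every walking limit. Route $j$ has length at most $(1+\varepsilon)L_j$ and stop cost at most $(1+\varepsilon)T_j$.*

*Proof of Theorem 1.* We build a certificate from a feasible solution. At each node we have segments that serve its subproblem, and each label stops at most once at any vertex. Stop atoms get allowance $n$, segments other than atoms get allowance $\infty$, and $J_1=J_2=\emptyset$. Let $\ell_j$ and $\tau_j$ be the length and stop cost of label $j$ at the current node.

*The cut.* Form $N\subseteq S$ as a union of three kinds of sets. Apply Lemma 2 to unit weights on $S$, apply it to the stop costs of each label, and take $N^+$ from Proposition 4 for each label. Then $h=O(b\delta^{-1}\log^2n)$. Set $\delta=\eta^2/(cb\log^4n)$ for a large constant $c$. This makes $\sqrt h\,\delta\log n$ as small a multiple of $\eta$ as we wish, so (1) holds.

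Let $P$ consist of $N$, $A$, and a nearest vertex of $S$ to each vertex of $A$. Let $X=(S\cap U)\setminus P$, which satisfies (2) by Proposition 1(c).

*Costs.* For label $j$, take the union of the paths that Proposition 4 gives for the balls forming $U$. Extract a forest that contains the conflict stops of this label and has a vertex of $R\cup R^+$ in each tree. A segment of label $j$ visits that vertex, so it can be a base. Doubling each tree that contains a conflict stop gives the loops, on which each conflict stop is marked once.

The two copies have total length $O(\sqrt h\,\delta\ell_j\log n)\le\eta\ell_j$. The extra stops cost at most $\kappa\sqrt h\,\delta\tau_j\le\eta\tau_j$. By Proposition 3, the split multiplies both costs of each label by at most $1+10\eta$.

*Coverage.* A student who used an exit keeps it, and that exit goes to the student's side. Any other student within reach of a pinned stop takes one of its $n$ exits in the same way.

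Let $(v,k)$ be a remaining student, and let $q$ be a stop with $d(v,q)\le k$. If $q$ is a conflict stop or lies on the side of $v$, it is available there. Otherwise $q\notin U$, and a shortest path from $v$ to $q$ meets $A\cup Z$. If it meets $a\in A$, the pinned stop nearest to $a$ is within $k$ of $v$. If it avoids $A$ and meets $x\in Z$, Proposition 1(c) gives $p(x)\le d'(x,q)$. Then a pinned stop in $N$ is within $k$ of $v$. Both cases contradict the choice of the student, so both children are served.

*Size.* A split creates at most $|P|+|\Pi|+O(b\delta^{-2})$ new end vertices. Every segment below the root has a stop, so a split produces $O(bn)$ pieces. Hence all signatures are short and there are at most $M$ atoms. The total loss is $(1+10\eta)^\Delta\le1+\varepsilon/2$, and Proposition 2 applies.

It remains to remove the dependence on $W$. A crossing point $x$ in Step 3 for label $j$ has $p(x)\le4\ell_j$. When $p(x)\le\eta\ell_j/n$, make the detour to the root of $x$ instead. There are at most $n$ such detours, so the loss per level is at most $1+12\eta$, which still suffices. Each label now uses only $O(\eta^{-1}\log(n/\eta))$ portals on each root path. Since $\Gamma$ is not needed, $\lambda$ can be replaced by $\log n$ in $K$ and in the running time. ∎

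**Corollary 1 (Pareto frontier).** *For one bus with free terminals, one can compute in time $\exp((\log n/\varepsilon)^{O(1)})$ a list of covering paths with the following property. For every covering path with costs $(L,T)$, some listed path has length at most $(1+\varepsilon)L$ and stop cost at most $(1+\varepsilon)T$.*

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/3$ to all pairs of terminals. Let each budget be $1/2$ or a power of $1+\varepsilon/3$. ∎

In particular, $\alpha L+\beta T$ is approximated within $1+\varepsilon$ for all $\alpha,\beta\ge0$ at once. The model of [26], in which every point of every edge must be covered, is included on any connected subgraph of the unit grid. There the distance to the stops is largest at a vertex or an edge midpoint. So it suffices to subdivide each edge, rescale, place students at all vertices and forbid stops at the midpoints.

## 5. Analysis of the SBRP

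Two difficulties are new. A student cannot move to a nearer stop, because its bus may be full. There may also be too many buses to apply Proposition 4 to each. Slack in the walking limits resolves both.

### 5.1 Near-optimal decomposition for the SBRP

Segments serve a subproblem with *margin* $\mu$ if every student $(v,k)$ who is given a stop $q$ has $\mu\, d(v,q)\le k$.

**Proposition 5.** *Take a feasible SBRP solution and multiply all walking limits by $1+\varepsilon$. There is a tree of splits that meets every requirement of a certificate except that its signatures need not be short. It has $n^{O(1)}$ atoms, of which at most $n$ are stops. Its length and stop cost are at most $(1+10\eta)^\Delta$ times those of the solution. At each node, all segment ends lie in a set $R$ of size $(\lambda/\varepsilon)^{O(1)}$, and these sets increase down the tree.*

*Proof of Proposition 5.* At depth $i$ we keep margin $\mu_i=(1+\varepsilon)(1+10\eta)^{-i}\ge1$ and at most $n$ students. Unused stops are erased. Below the root, each allowance equals the number of students that the segment receives. At the root, $R$ consists of the garage and the school. Let $\ell$ and $\tau$ be the length and stop cost at the current node.

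*The cut.* Apply Lemma 2 to three vertex weights:

- the indicator of $S$;
- the stop cost paid at the vertex;
- the total length of the edge traversals incident with the vertex.

Let $N$ be the union of the three resulting sets and $R\setminus A$. Put $P=N\cup A$, and let $X$ be the smallest set satisfying (2). The pieces will have their ends in $R'=N\cup A\cup\Pi$, which contains $R$.

We have $h\le|R|+O(\lambda/\delta)$ and $|R'|\le|R|+O(\lambda/\delta+\sqrt h\,\lambda/\eta)$. Put $\delta=\eta^2/(c_2\Delta\lambda)$ and $h_0=c_1\Delta\lambda/\delta$, where $c_1$ is a large constant and $c_2$ is large compared with $c_1$. Then $h_0=c_1c_2(\Delta\lambda/\eta)^2$. While $h\le h_0$, the set $R$ grows by at most $h_0/(2\Delta)$ per level. By induction, $h$ and $|R|$ are at most $h_0$ throughout. Since $\sqrt{h_0}\,\delta=\eta\sqrt{c_1/c_2}$, condition (1) holds.

*Costs.* Segment ends lie outside $U$. An *excursion* is a maximal run of visits to $U$ on a segment, together with the edge before it and the edge after it. By the third weight, all excursions together have length at most $2\kappa\sqrt h\,\delta\ell$.

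Consider an excursion of length $e$ that contains a conflict stop $q$. We claim that $d(q,\Pi\cup A)\le e$. This is clear if the excursion ends in $A$. Otherwise choose $x\in Z$ with $d'(x,q)<p(x)/4$. By Proposition 1(c), the excursion ends at $d'$-distance at least $p(x)$ from $x$, so $e\ge3p(x)/4$. There is a portal within $(1/4+\eta)p(x)$ of $q$, which proves the claim.

Insert a detour from $q$ to this vertex of $\Pi\cup A$, at cost at most $2e$. Use that vertex as the base of a loop through all conflict stops of the excursion. The loop needs length at most $4e$. The detours and both copies of the loops add at most $20\kappa\sqrt h\,\delta\ell\le\eta\ell$ in total. The extra stops cost at most $\eta\tau$. With Proposition 3, both costs grow by a factor of at most $1+10\eta$.

*Coverage.* Students who used exits keep them. Students at a pinned stop use its exits in $E_0$. Each exit goes to the side of its user. Students at a conflict stop use the copy on their own side. Students at an ordinary stop on their own side keep it.

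Finally, let $(v,k)$ use an ordinary stop $q$ on the other side, say side $j$. Lemma 3 gives $x\in\Pi\cup A$ with
$$d(v,x)+d(x,q)\le(1+8\eta)\,d(v,q).$$
Let $k'$ be the least member of $\Gamma$ with $k'\ge\mu_{i+1}d(x,q)$, and add $(x,k')$ to $J_j$. As a student on side $j$, this pair uses $q$ with margin $\mu_{i+1}$. As an exit on the other side, it can take $(v,k)$, because
$$d(v,x)+k'\le(1+\eta)(1+8\eta)\mu_{i+1}d(v,q)\le\mu_i\,d(v,q)\le k.$$

Each chain carries the same load as the segment it replaces. Each student gives rise to at most one student in each child, so $J_1$ and $J_2$ are short. Each original student ends at exactly one stop atom, and a split produces $O(n)$ pieces. ∎

### 5.2 Optimization problem for the SBRP

**Theorem 2.** *There is a deterministic algorithm for the SBRP with running time $\exp((\log(nW)/\varepsilon)^{O(1)})$. It either reports correctly that the instance is infeasible, or returns at most $(1+\varepsilon)f$ routes with an assignment of the students. The total length is at most $(1+\varepsilon)L$ and the total stop cost is at most $(1+\varepsilon)T$. Each route carries at most $Q$ students, and each student $(v,k)$ walks at most $(1+\varepsilon)k$.*

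*Proof of Theorem 2.* We make the signatures of Proposition 5 short. Give each split an additional child, its *atom leaf*, which holds the atoms of $\Sigma_0$. Write $R_u$ for the set of permitted ends at node $u$, where an atom leaf uses the set $R'$ of its split. Each route is now a sequence of atoms with total allowance at most $Q$.

We will rearrange atoms and raise allowances. The total allowance of the stops at a given vertex in a given atom leaf will never decrease. Parts 2–4 of each split therefore remain valid, with surplus exits left unused.

*Step 1: few segments on each route.* If a route has several stop atoms at one vertex in one atom leaf, give their total allowance to one of them and erase the other stops.

Two consecutive atoms that meet at a vertex $x$ form a *transition* at $x$. It *crosses* node $u$ if exactly one of the two lies in the subtree of $u$. By construction, this implies $x\in R_u$.

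Suppose that three transitions of one route at $x$ cross $u$. Two of them cross in the same direction. Reverse the closed subwalk between these two. One new transition joins two atoms inside the subtree, and the other joins two atoms outside it. The nodes crossed by a transition correspond to the edges of the tree path between its atoms. So the total number of crossings falls, and no new node is crossed at $x$. Repeat until there is no such triple.

Define the segments of an atom leaf to be its atoms. Define the segments of any other node to be the maximal runs of atoms from its subtree. Their ends lie in $R_u$, and they are chains of segments of the children. Put $g=1+\max_u|R_u|$. At any node, a route has at most $g$ segments with positive allowance and given ends.

*Step 2: few distinct allowances.* Process the depths from the deepest up to depth $1$. At the current depth, first give each segment outside the atom leaves the sum of the allowances of its parts. A route is a sequence of segments of this depth and atoms of shallower leaves. We maintain that their allowances sum to at most $Q$.

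A *class* consists of the segments of one node that have the same ends and have allowance in the same interval $[2^e,2^{e+1})$, for an integer $e\ge0$. Call a class *large* if its size $m$ is at least $4g\ln(4n)/\eta$. There are at most $n$ large classes at this depth, because each contains a stop atom.

Sort each large class by decreasing allowance, and divide it into blocks of $\beta=\lceil\eta m\rceil\le2\eta m$ segments, the last possibly smaller. Raise each allowance to the largest in its block. For $l>\beta$, move segment $l$ to the position that segment $l-\beta$ held. No position gains allowance.

Fill the last $\beta$ positions with shortest paths of allowance $0$. This costs at most $2\eta$ times the length of the class. Such a path is a segment made of one new atom. We place that atom in the atom leaf of the node, or in the node itself if it is an atom leaf.

The first $\beta$ segments still need positions. Sample each route independently with probability $4\eta$. For a large class, the number of its positions on sampled routes has mean $4\eta m$ and is a sum of independent terms in $[0,g]$. By Chernoff's bound, it is below $2\eta m$ with probability at most $\exp(-\eta m/(2g))\le(4n)^{-2}$. By Markov's inequality, the sampled routes exceed a $16\eta$ fraction of the total length with probability at most $1/4$. The same holds for their number. Fix a sample for which none of these events occurs.

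Assign the displaced segments to distinct sampled positions of their own classes. A sampled route receives total allowance less than $2Q$, in items of size at most $Q$. These items fit into three groups of total at most $Q$ each, since in greedy filling any two consecutive groups sum to more than $Q$.

Make three copies of each sampled route. In each copy, replace every segment of the current depth and every shallower atom by a shortest path of allowance $0$, and keep the grouping into segments at smaller depths. Then put the segments of one group into their assigned positions. The bound $Q$ holds on every route, and the bound $g$ holds at all depths still to be processed.

This round multiplies the length and the number of routes by at most $1+50\eta$, and it adds no stops. A node now has $O(g^2\log n)$ classes, each with $O(g\eta^{-1}\log n)$ distinct allowances. It also has at most $g^2$ distinct entries of allowance $0$. Later rounds change these signatures only by adding atoms of allowance $0$. Each round multiplies the number of atoms by at most $5$, so that number stays polynomial in $n$.

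Finally, give each route allowance $Q$. All signatures are now short. The total loss in each cost and in fleet size is at most $e^{60\eta\Delta}\le1+\varepsilon/2$. Proposition 2, applied with the enlarged walking limits, completes the proof. ∎

### 5.3 Exact walking limits with capacities

**Theorem 3.** *Suppose that Theorem 2 holds with exact walking limits, even only for planar networks and $f=2$. Then every problem in NP can be solved in quasi-polynomial time.*

*Proof of Theorem 3.* For some constant $c_0>0$, it is NP-hard to approximate the vertex cover number of a cubic graph $H_0$ on $n_0$ vertices within an additive $c_0n_0$ [3]. By [10], $H_0$ has a subdivision with $O(n_0\log n_0)$ vertices that embeds in a three-page book. That is, the vertices lie on a line, and the edges fall into three classes with no two edges of a class interleaving. By adding isolated edges, we may assume that all classes are nonempty.

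*The graph $H$.* Replace each edge $uv$ of class 2 or 3 by a path $uu'v'v$. Put $u'$ and $v'$ just to the right of $u$ and $v$, in an order that creates no interleaving. Give $u'v'$ the old class, and give the other two edges class 1. Classes 2 and 3 are now matchings. Call the vertices on the line $a_1,\dots,a_m$.

Replace each class 3 edge $a_ia_j$ by a path $a_ib_ib_ja_j$. Draw class 1 above the line. Subdivide class 1 edges off the line as needed, so that every edge of $H_0$ has been subdivided an even number of times. Call the result $H$. A double subdivision raises the vertex cover number by exactly one. So the cover numbers of $H$ and $H_0$ differ by a known amount, and $H$ has $O(n_0\log n_0)$ vertices.

*The network.* Put $\Lambda=100m^2$. Place $b_1,\dots,b_m$ on a lower line, including those that are not in $H$. Join consecutive $a_i$, and consecutive $b_i$, by streets of length $2$. Each class 1 edge becomes a street of length $2$ above the upper line. Each edge $b_ib_j$ of $H$ becomes a street of length $2$ below the lower line.

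Column $i$ runs from $a_i$ down to $b_i$. It starts with a street of length $3\Lambda$, makes one step for each class 2 edge, and ends with a street of length $\Lambda$. The class 2 edges $a_ia_j$, $i<j$, are taken in order of increasing $j-i$. If $a_ia_j$ is the $y$-th, then step $y$ has length $2m$ on the columns strictly between $i$ and $j$, and length $2$ on the others. At the foot of this step, a horizontal street runs from column $i$ to column $j$, with length $2$ between adjacent columns.

The garage and the school are one vertex, joined to $a_1$ and $b_1$ by streets of length $5\Lambda$. The network is planar. Stops cost $1$ at the vertices of $H$ and are forbidden elsewhere.

*The students.* There are four kinds, placed at midpoints that we make into vertices.

- A *top* student with limit $1$ lives at the midpoint of each class 1 street.
- For the $y$-th class 2 edge $a_ia_j$, there are $m+1$ *middle* students at the midpoint of its horizontal street. Their limit is $(j-i)+2y+3\Lambda$.
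- For each edge $a_ib_i$ of $H$, a *column* student lives at the midpoint of column $i$. The limit is half the length of that column.
- Let $z$ count the students so far. Place $z$ *bottom* students with limit $1$ at the midpoints of the streets below the lower line, at least one on each.

Set $Q=z+m$ and $L=21\Lambda$.

Among the upper stops, a middle student reaches exactly $a_i$ and $a_j$. No earlier class 2 edge encloses column $i$ or $j$, so both stops are at distance equal to the limit. Any walk to the top uses vertical length at least $2y+3\Lambda$. The spare length $j-i$ is too small to visit the lower line or to climb step $y$ on an inner column. It is therefore spent entirely on reaching column $i$ or $j$.

A column student lives above the first step and reaches exactly $a_i$ and $b_i$. Other upper stops are clearly too far. For the lower stops, consider the distance from a point to the bottom of its own column. It is the same at all columns met by a horizontal street, because each later class 2 edge encloses all of those columns or none. So any horizontal move makes the walk to the bottom strictly longer.

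*The reduction.* A vertex cover of $H$ gives a feasible solution with those stops. One bus visits the upper stops and carries at most $z$ students, including all middle students. The other visits the lower stops and carries at most $z+m$. Their total length is below $21\Lambda$.

Conversely, take a solution with at most two routes and length below $24\Lambda$. There are $2z>Q$ students, so both routes make stops. A route with a stop has length at least $10\Lambda$, and one with both upper and lower stops has length at least $14\Lambda$. Hence one route makes only upper stops and the other only lower stops. The lower bus carries all bottom students and has only $m$ other seats. So some student of each middle group boards at the top, and the stops form a vertex cover of $H$.

Run the supposed algorithm for $T=1,2,\dots$ with $\varepsilon=c/\log n_0<1/10$, where $c$ is a small constant. Any output has at most two routes and length below $24\Lambda$. The first success determines the cover number of $H$ within a factor $1+\varepsilon$, and so that of $H_0$ within an additive $c_0n_0$. Since $n$ and $W$ are polynomial in $n_0$, the running time is quasi-polynomial. ∎

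### 5.4 Summary of results

| Problem | Buses | Capacity | Walking limit | Result |
|---|---|---|---|---|
| CPPN | $b$, each with its own budgets | none | exact | $1+\varepsilon$ in time $\exp((b\log n/\varepsilon)^{O(1)})$ |
| SBRP | any number | exact | within $1+\varepsilon$ | $1+\varepsilon$ in time $\exp((\log(nW)/\varepsilon)^{O(1)})$ |
| SBRP | two | exact | exact | that running time would put NP in quasi-polynomial time |

## 6. Conclusion

Stop selection and routing can be optimized together, to any accuracy, on every network that excludes a fixed minor. Demand, walking limits and stop costs may all be irregular. Bus capacities can be included at the price of an arbitrarily small extension of the walks.

The running times are quasi-polynomial with large exponents, so the algorithms are not practical as they stand. We do not know whether they can be made polynomial for fixed $\varepsilon$. Theorem 3 uses $\varepsilon$ of order $1/\log n$, so it leaves open a scheme with exact limits and a much worse dependence on $\varepsilon$. We have also not treated one-way streets, or ride time limits for large fleets.

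## Appendix. Proof of Analytical Results in Section 3

### A.1 Graphs on surfaces

**Lemma 5.** *Let a graph be embedded in a surface of bounded Euler genus, and let $F$ be a rooted spanning forest with $h\ge1$ trees. Then the graph has a tree decomposition in which every bag is a union of $O(\sqrt h)$ root paths.*

*Proof of Lemma 5.* Add edges, allowing loops and parallel edges, until every face is a disc with at most three corners. Form a graph $J$ with a vertex for each face and a dual edge for each edge outside $F$. This is the dual of the graph obtained by contracting $F$. It is therefore connected, and by Euler's formula its cycle rank is $h+O(1)$.

Repeatedly deleting vertices of degree one and suppressing vertices of degree two leaves $O(h)$ vertices. A graph of bounded genus on $O(h)$ vertices has treewidth $O(\sqrt h)$, by the separator theorem of [15]. Undoing the reductions preserves this bound, so $J$ has treewidth $O(\sqrt h)$.

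In a tree decomposition of $J$, replace each bag by the union of the root paths of the corners of its faces. Every edge lies on a face, so its ends share a bag. A vertex $v$ is in a new bag exactly when the old bag contains a face incident with the subtree of $F$ rooted at $v$.

These faces form a connected set in $J$. Indeed, contract that subtree and go around the resulting vertex. Consecutive faces are separated by edges outside $F$, with the single possible exception of the edge from $v$ to its parent. Hence the bags containing $v$ form a subtree. ∎

For planar $G$, a balanced bag of this decomposition proves Lemma 1 with $A=\emptyset$.

### A.2 Proof of Lemma 1

The *torso* of a bag is the graph it induces, with its intersection with each neighboring bag made into a clique. We use the structure theorem of Robertson and Seymour [24]. It gives a constant $a=a(r)$ and a tree decomposition of $G$ in which each torso, after deletion of at most $a$ vertices, is a union $G_0\cup G_1\cup\dots\cup G_s$ with $s\le a$ and the following properties.

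- $G_0$ is embedded in a surface of Euler genus at most $a$.
- The *vortices* $G_1,\dots,G_s$ are disjoint. Each meets $G_0$ in vertices $x_1,\dots,x_m$ that lie in this order on the boundary of a disc. The discs are disjoint, and their interiors avoid $G_0$.
- Each vortex has a path decomposition $W_1,\dots,W_m$ with $x_l\in W_l$ and $|W_l|\le a$.

Cliques in such a torso have bounded size.

Choose a bag $\Omega$ such that each component of $G-\Omega$ holds at most half of $S$. Call these components *outer*. Let $A$ be the deleted set of the torso of $\Omega$, and let $H$ be the torso minus $A$. The neighbors in $H$ of an outer component form a clique.

Let $F$ be as in the lemma, with $h\ge1$, since the case $h=0$ is trivial. For $v\in V(H)\cap V(F)$, define its parent to be the next vertex of $H$ on its root path, if there is one. This gives a forest in $H$. Each of its roots is a root of $F$ or is adjacent to an outer component that contains a root of $F$. So it has $O(h)$ trees.

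Delete from $G_0$ the vertices that lie neither in $V(F)$ nor in a vortex. Inside each disc, add the path $x_1\cdots x_m$ and a new vertex adjacent to every $x_l$. Make the new vertex a root and the parent of every $x_l$. All other vertices keep their parents, since their edges in $H$ belong to $G_0$. Apply Lemma 5 to this embedded graph and forest.

In every bag, add $W_l$ for each $x_l$ that it contains. A vortex vertex belongs to $W_l$ for an interval of indices $l$, and the corresponding $x_l$ form a path. So the bags containing it still form a subtree. Restricting all bags to $V(F)$ gives a tree decomposition of $H[V(H)\cap V(F)]$.

Each root path from Lemma 5 contains at most one $x_l$, and its vertices in $V(F)$ lie on one root path of $F$. Each added vertex lies on its own root path. Thus every bag is contained in a union of $O(\sqrt h)$ root paths of $F$.

Assign each vertex of $S\cap V(H)\cap V(F)$ to a bag that contains it. For each outer component inside $V(F)$, assign its vertices of $S$ to a bag that contains its neighbors in $H$. Choose a bag such that each branch of the tree at that bag is assigned at most $|S|/2$ vertices, and delete its vertices from $G[V(F)]$. Each remaining component is either a single outer component or has all its vertices of $S$ assigned to one branch. In both cases it holds at most half of $S$. The root paths that cover this bag form $Z$. ∎
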